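# Stationarity time of reweighted $l^1$ minimization for a noisy high-dimensional linear system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted $l^1$ minimization looks for a sparse solution of an $n\times p$ linear system by solving a sequence of weighted basis pursuit problems. This sequence is known to be stationary from some rank $k_0$. We determine how large $k_0$ can be when the right-hand side carries Gaussian noise. First, we bound $k_0$ in terms of the $l^0$ "norm" of the sparsest $\epsilon$-approximations. Then we prove that, for $p\ge 2n$, the largest expected value of $k_0$ is
$$\exp\Theta\Big(\min\big\{h,\ \sqrt{h\log p}+\log\kappa\big\}\Big),\qquad h=\log\tbinom pn,$$
where $\kappa\ge p^C$ bounds the scale of the system relative to the noise. For $p=2n$, polynomially small noise thus reduces $e^{\Theta(n)}$ to $e^{\Theta(\sqrt{n\log n})}$, and no further. The lower bound holds for the usual strictly concave penalties and from the basis pursuit initial point. It also holds for the time needed to come within a fixed distance of the limit.

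**Keywords:** Basis pursuit, Reweighted $l^1$ minimization, Sparsest approximations, Smoothed analysis.

## 1 Introduction

Let $D$ be an $n\times p$ matrix of rank $n$ and let $y\in\mathbb R^n$. A representation of $y$ is a solution of $Dx=y$. We denote by $S$ the set of representations whose support indexes linearly independent columns. Given a concave penalty $f$ and $\Delta>0$, set
$$w(t):=\frac{f'(t+\Delta)}{f'(\Delta)},\qquad \|x\|_{x'}:=\sum_i w(|x'_i|)\,|x_i|.$$
Reweighted $l^1$ minimization [3, 13] is the iteration
$$x^{(k+1)}\in\operatorname{argmin}\ \|x\|_{x^{(k)}}\ \text{ subject to } Dx=y.\tag{1}$$
This linear program always has a solution in $S$. A *run* is any sequence of such solutions. When $x^{(0)}=0$, the first iterate is a basis pursuit solution $x^{\rm bp}$.

Tardivel, Servien and Concordet [13] proved that (1) becomes stationary at a local minimum of the $l^0$ problem. We call $k_0$ the first $k\ge1$ such that $x^{(k+1)}=x^{(k)}$, and we call $l:=x^{(k_0)}$ the limit. Their argument, like that of Fung and Mangasarian [7] for a related scheme, rests on the finiteness of a set of vertices. It gives only $k_0\le\binom pn$. The vector $y$ is noiseless in [13], and random $y$ is left for future work. This suggests a question: **how large can $k_0$ be when $y$ is noisy?**

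Existing quantitative results on reweighting give error bounds under a restricted isometry property [11] or local convergence rates [14]. They do not bound $k_0$ for a general matrix. Results on other algorithms do not suggest a definite answer either. The simplex method and the lasso path are exponential in the worst case (see [9] for the latter), and polynomial once the matrix is randomly perturbed [8, 12]. Policy iteration can remain superpolynomial after perturbation [4].

We show that the answer lies strictly between polynomial and exponential.

- For every $D$ and $y$, a long run is possible only if $y$ has a very accurate approximation with far fewer than $n$ nonzero components.
- Noise limits such approximations. The resulting bound on $k_0$ is optimal up to a constant factor in the exponent, simultaneously in $n$, $p$ and the noise level.

Two ingredients come from earlier work. The upper bound balances a potential decrease against a union bound, as Manthey and Röglin do for $k$-means [10]. The lower bound starts from a polytope that projects onto a polygon with exponentially many vertices [2]. Bach, Disser, Huiberts and Mosis [1] used such a projection onto a parabola, with a slightly tilted objective, to slow down the active-set method. We derive our parabola from the sawtooth identity of Yarotsky [15], and make (1) act on it like the iterated linear optimization of [6]. Noise destroys a structure this fine. The main new construction makes the iteration itself cancel the noise to the required precision.

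Section 2 relates $k_0$ to the sparsest approximations. Section 3 treats noisy data. The proofs are in the appendix.

## 2 Stationarity time and sparsest $\epsilon$-approximations

We make the following assumption throughout.

**(H)** *The function $w$ is $C^2$ on $[0,\infty)$ and tends to $0$ at infinity. For some $\beta>0$, the function $-w'(t)(1+t)^{1+\beta}$ lies between two positive constants.*

For every $\Delta>0$, this covers $x^\alpha$ with $0<\alpha<1$, $\log(1+x/\alpha)$, $x/(x+\alpha)$ and $\arctan(x/\alpha)$. The letters $c,C$ denote positive constants that depend only on $w$ and may change from line to line. By (H), $w(t)$ is of order $(1+t)^{-\beta}$, so
$$w(t/a)\le Ca^\beta w(t)\qquad(t\ge0,\ a\ge1).\tag{2}$$

Norms without a subscript are Euclidean or operator norms. Set $\nu:=\min_{[0,1]}|w'|$ and
$$s_\epsilon:=\min\|x\|_0\ \text{ subject to }\|y-Dx\|^2\le\epsilon .$$

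**Theorem 1** *Let $\kappa\ge\max\{1,\|D\|\}$ and $B:=\|x^{(0)}\|_1+\|x^{\rm bp}\|_1$. For every run and every $\epsilon\in(0,1]$,*
$$k_0\le\Big(1+\frac{2n\kappa^2B}{\nu\epsilon}\Big)\binom{p-s_\epsilon}{n-s_\epsilon}^2 .$$

The binomial coefficient is at most $p^{\,n-s_\epsilon}$. Thus, although (1) handles only exact representations, its duration is controlled by the approximation problem.

## 3 Stationarity time for a noisy vector

From now on $p\ge2n$ and $y=\bar y+g$, with $g\sim\mathcal N(0,I_n)$. Any other noise level reduces to this one by rescaling $D$ and $y$. For $\kappa\ge1$, we say that $(D,\bar y)$ is *$\kappa$-conditioned* if $\|\bar y\|\le\kappa$ and the singular values of $D$ lie in $[1/\kappa,\kappa]$. Set
$$h:=\log\binom pn,\qquad \Gamma:=\min\big\{h,\ \sqrt{h\log p}+\log\kappa\big\}.$$

**Theorem 2** *If $(D,\bar y)$ is $\kappa$-conditioned, then $\mathbb E[\max k_0]\le e^{C\Gamma}$. The maximum is over all runs with $\|x^{(0)}\|_1\le\kappa$.*

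The initial point may depend on the noise in this statement. The matching lower bound does not need this freedom.

**Theorem 3** *Let $n\ge C$, $p\ge2n$ and $\kappa\ge p^C$. There is a $\kappa$-conditioned pair $(D,\bar y)$ such that, with probability at least $1-C/\sqrt{\log p}$, every run from $x^{(0)}=0$ satisfies*
$$k_0>e^{c\Gamma}\qquad\text{and}\qquad\|x^{(k)}-l\|_\infty\ge c\quad\text{for }1\le k\le e^{c\Gamma}.$$

The proof also covers the noiseless case, with $\Gamma=h$. The largest expected stationarity times are therefore as follows.

| | no noise | $\kappa=p^C$ |
|---|---|---|
| $p=2n$ | $e^{\Theta(n)}$ | $e^{\Theta(\sqrt{n\log n})}$ |
| $p\ge n^2$ | $p^{\Theta(n)}$ | $p^{\Theta(\sqrt n)}$ |

The variant in [13] that rejects any increase of $\|x\|_0$ obeys the same bounds under noise when started at $x^{\rm bp}$. Indeed, almost surely every element of $S$ has exactly $n$ nonzero components.

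Theorem 3 combines two constructions.

### 3.1 A slow system

An *$(s,\rho)$-run* on an affine space $\mathcal A$ is a finite or infinite sequence with $z^{(0)}=0$ in which $z^{(k+1)}$ minimizes $\|\cdot\|_{z^{(k)}}$ on $s\mathcal A+e_{k+1}$. The errors $e_{k+1}$ are arbitrary subject to $\|e_{k+1}\|_1\le\rho$. Set
$$\tau:=\tfrac12\big(w(5/4)-w(7/4)\big),\qquad\eta:=\tau/20.$$

**Proposition 1** *There are integer constants $q_0\ge24$ and $C_2$ with the following property. For integers $q\ge q_0$ and $m\ge1$, let $N:=q^m$. There is an affine space $\mathcal A\subset\mathbb R^{p_1}$ of codimension $r\le C_2m$, with $p_1\le C_2mq$, that contains a point $z^\circ$ with $\|z^\circ\|_1\le\tau/2$. For a fixed coordinate $z_*$, every $(s,N^{-C_2})$-run on $\mathcal A$ with $|s-1|\le q^{-3}$ satisfies:*

*i) $z_*^{(k)}\ge\eta/2$ for $1\le k\le N/12$;*

*ii) if $k\ge1$ and $z^{(k+1)}=z^{(k)}$, then $z_*^{(k)}=0$.*

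### 3.2 Cancellation of the noise

The tolerance $N^{-C_2}$ is far below the noise level. We therefore attach an auxiliary system, called an *absorber*, to each equation of $\mathcal A$. It contributes a term $o(x)$ to that equation.

**Proposition 2** *There is a constant $C_3$ with the following property. Let $p\ge C_3$ and $\sigma:=1/(8\sqrt{\log p})$. Let $L,q_*,Q\le p$ be positive integers such that*
$$q_*\ge16,\qquad Q\ge C_3,\qquad\rho_*:=(4/q_*)^{L-1}\le p^{-C_3}.$$
*There are a matrix $U$ with $2L-1$ rows and at most $3(Lq_*+Q)$ columns, a linear form $o$, and $\bar\zeta\in\{0,1\}^{2L-1}$ as follows. The matrix $\binom Uo$ has entries in $[-4,4]$ and a right inverse of norm at most $p^C$.*

*Let $(\zeta,\xi)\sim\mathcal N((\bar\zeta,0),\sigma^2I_{2L})$. With probability at least $1-4L/p^2-C/(\sigma Q)$, there are a segment $E\subset\{Ux=\zeta\}$ and a point $x^*\in E$ with $o(x^*)=\xi$ such that:*

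*i) $|o(x)-\xi|\le2\rho_*$ on $E$;*

*ii) if $Ux=\zeta$ and $x\ne x^*$, then $\|x\|_1>\|x^*\|_1-p^{-2}|o(x)-\xi|$;*

*iii) if $x'\in E$, $Ux=\zeta$ and $x\notin E$, then some $\hat x\in E$ satisfies $\|\hat x\|_{x'}+|o(\hat x)-o(x)|<\|x\|_{x'}$.*

By ii), basis pursuit lets the absorber take up the noise $\xi$. By iii), reweighting then traps the absorber in $E$. By i), the equation is almost noiseless from then on.

These properties explain the exponent. If $n$ equations are shared among $O(m)$ absorbers, each reaches a precision $e^{-\Omega(h/m)}$. With $q$ a fixed power of $p$, the slow system needs a precision $p^{-O(m)}$. The two agree when $m$ is of order $\sqrt{h/\log p}$.

## 4 Conclusion

Polynomially small noise in $y$ replaces the exponent $h$ of the worst-case stationarity time by $\sqrt{h\log p}$. The same exponent governs the time needed to approach the limit, so the delay is not an artifact of requiring exact stationarity.

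The examples are asymptotic and use structured matrices. They do not conflict with the few iterations used in the simulations of [3, 13]. Whether perturbing $D$ as well gives a polynomial bound is not settled here.

## 5 Appendix

### 5.1 Proof of theorems 1 and 2

**Proof of theorem 1:** Let $F(x):=\sum_i\int_0^{|x_i|}w$. Since $w$ decreases and $w'\le-\nu$ on $[0,1]$,
$$\int_a^bw\le w(a)(b-a)-\tfrac\nu2(a\wedge1-b\wedge1)^2\qquad(a,b\ge0).$$
This gives $F(x^{(1)})\le F(x^{(0)})+\|x^{(1)}\|_{x^{(0)}}\le B$. For $k\ge1$ the point $x^{(k)}$ is feasible in (1), so
$$F(x^{(k)})-F(x^{(k+1)})\ge\frac\nu2\sum_i\big(|x_i^{(k)}|\wedge1-|x_i^{(k+1)}|\wedge1\big)^2.\tag{3}$$
Distinct elements of $S$ have distinct supports. Hence $F$ strictly decreases along $x^{(1)},\dots,x^{(k_0)}$, and these points are distinct.

Let $t:=\sqrt{\epsilon/n}/\kappa\le1$ and $V:=\binom{p-s_\epsilon}{n-s_\epsilon}$. Deleting the components of $x^{(k)}$ of modulus at most $t$ gives an $\epsilon$-approximation. Thus $|x_i^{(k)}|>t$ on some set $I$ of $s_\epsilon$ indices.

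At most $V$ elements of $S$ have a support containing $I$, because such a support extends to a basis of columns, which determines the element. If $k+V\le k_0$, some component in $I$ must therefore vanish within the next $V$ steps. By (3) and the Cauchy–Schwarz inequality, $F$ decreases by at least $\nu t^2/(2V)$ over these steps. Consequently $\lfloor(k_0-1)/V\rfloor\le2VB/(\nu t^2)$, which gives the result. □

**Proof of theorem 2:** We always have $k_0\le\operatorname{Card}S\le e^h$. Let $m:=\lceil\sqrt{h/\log p}\,\rceil\le n$ and $\epsilon:=e^{-4h/m}$.

If $s_\epsilon\le n-m$, then $y$ is within $\sqrt\epsilon$ of the span of some $n-m$ columns. For a fixed span, projecting on $m$ orthonormal directions orthogonal to it bounds the probability by $\epsilon^{m/2}$. Therefore
$$\mathbb P(s_\epsilon\le n-m)\le\tbinom p{n-m}\epsilon^{m/2}\le e^{-h}.$$
Outside this event, $V\le p^{m-1}\le e^{\sqrt{h\log p}}$. Moreover $1/\epsilon\le e^{4\sqrt{h\log p}}$ and $B\le\kappa+\sqrt p\,\kappa\|y\|$. Theorem 1 yields
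$$\mathbb E[\max k_0]\le1+Cp^2\kappa^4e^{6\sqrt{h\log p}}.$$
Since $\log p\le\sqrt{h\log p}$, the result follows. □

### 5.2 Proof of proposition 1

Lemma 1 builds a parabola, and lemma 2 shows that the iteration moves slowly along it. A chain of switches then turns this motion into a jump of constant size.

Consider variables $\lambda_{j,a}$ with $1\le j\le m$ and $0\le a\le q$. Set
$$u=u_0:=\frac1q\sum_aa\lambda_{1,a},\qquad u_j:=\sum_{a\text{ odd}}\lambda_{j,a},\qquad H:=u+\sum_{j,a}q^{-2j}a(a-q)\lambda_{j,a}.$$
Let $\mathcal M$ be the affine space defined by
$$\sum_a\lambda_{j,a}=1\quad(1\le j\le m),\qquad\sum_aa\lambda_{j,a}=qu_{j-1}\quad(2\le j\le m).$$
Let $P:=\mathcal M\cap\{\lambda\ge0\}$, and write $\lambda^-$ for the negative part of $\lambda$.

**Lemma 1** *On $P$ we have $u^2\le H\le u$. For each $i\in\{0,\dots,N\}$, some point of $P$ has $u=i/N$ and $H=u^2$. Every $\lambda\in\mathcal M$ is within $l^1$ distance $N^8\|\lambda^-\|_1$ of $P$.*

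**Proof:** The bound $H\le u$ is immediate. For $\lambda\in P$, let $A_j$ have law $(\lambda_{j,a})_a$. Two independent copies of $A_j$ differ by at least $1$ when their parities differ, so $\operatorname{Var}A_j\ge u_j(1-u_j)$. Hence
$$\mathbb E[A_j(A_j-q)]\ge u_j(1-u_j)-q^2u_{j-1}(1-u_{j-1}).$$
Telescoping gives $H\ge u^2+N^{-2}u_m(1-u_m)$.

If $u=i/N$, successively choose $A_j$ with mean $qu_{j-1}$, supported on the floor and ceiling of that number. The variance bounds become equalities and $u_j\in q^{j-m}\mathbb Z$. Thus $u_m\in\{0,1\}$ and $H=u^2$.

For the last claim we use [5, Theorem 5]. Let $M$ be an integer matrix with $d$ columns and subdeterminants of modulus at most $\Xi$. If $\{Mx\le a'\}$ is nonempty, each point of $\{Mx\le a\}$ is within $l^\infty$ distance $d\,\Xi\|a-a'\|_\infty$ of it.

Here $d=m(q+1)\le N^2$. The matrix defining $\mathcal M$ has $2m-1$ rows and columns of norm at most $q^2$, so $\Xi\le N^4$ by Hadamard's inequality. Apply the theorem with the lower bounds $-\lambda^-$ and $0$ on the variables. □

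Let $\delta:=N^{-C_1}$, where $C_1$ is a large integer constant. With $G:=H-4u/N$, define
$$Z(\lambda):=\big(2\delta^2+(\delta^2+\delta^5)u,\ \ 2\delta^2-\delta^2u,\ \ \delta^2+\delta^3G,\ \ \delta-\delta^3G,\ \ \delta^3\lambda\big).$$

**Lemma 2** *Let $q\ge24$ and $s\in[1/2,2]$. For an $(s,\delta^7)$-run on $Z(\mathcal M)$, set $\pi_k:=z_1^{(k)}/(s\delta^2)-2$. Then $|\pi_1|\le1/N$. For all $k\ge1$ we have $\pi_k\ge-1/N$ and*
$$\pi_k\le3/4\ \Longrightarrow\ 1/N\le\pi_{k+1}-\pi_k\le3/N.$$

**Proof:** Here $O(\cdot)$ hides factors $N^C$, with $C$ independent of $C_1$ and $k$. For $k\ge1$, write $z^{(k)}=sZ(\lambda^{(k)})+e_k$ and $u^{(k)}:=u(\lambda^{(k)})$. We prove by induction that $\lambda^{(k)}$ is within $l^1$ distance $\delta^2$ of $P$. This gives $\pi_k=u^{(k)}+O(\delta^3)\ge-1/N$.

Let $k\ge0$ and $\omega_i:=w(|z_i^{(k)}|)$. The point $\lambda^{(k+1)}$ minimizes $\Phi(\lambda):=\|Z(\lambda)\|_{z^{(k)}}$ on $\mathcal M$ up to $4\delta^7$. Define the linear form
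$$\Psi:=\big(\delta^2(\omega_1-\omega_2)+\delta^5\omega_1\big)u+\delta^3(\omega_3-\omega_4)G.$$
The weights of the last block of $Z$ are $1-O(\delta^3)$, and $\|\lambda\|_1=m+2\|\lambda^-\|_1$ on $\mathcal M$. Also $Z\ge0$ on $P$. So, for a number $\Phi_0$ independent of $\lambda$,
$$\Phi\ge\Phi_0+\Psi+\delta^3\|\lambda^-\|_1-O(\delta^6)\ \text{ on }\mathcal M,\qquad\Phi\le\Phi_0+\Psi\ \text{ on }P.\tag{4}$$

For $k=0$ we have $\Psi=\delta^5u$. For $k\ge1$, Taylor's formula with $c_0:=-w'(0)$ gives
$$\omega_1-\omega_2=-2c_0s\delta^2u^{(k)}+O(\delta^4),\qquad\omega_3-\omega_4=c_0s\delta+O(\delta^2).$$
Thus, up to a linear form with coefficients $O(\delta^5)$,
$$\Psi=c_0s\delta^4(H-2tu),\qquad t:=u^{(k)}+2/N.$$

In both cases the coefficients of $\Psi$ are $O(\delta^4)$. Let $\hat\lambda$ be a point of $P$ nearest to $\lambda^{(k+1)}$ in $l^1$. By (4) and lemma 1,
$$\Psi(\hat\lambda)+\tfrac12\delta^3\|(\lambda^{(k+1)})^-\|_1\le\min_P\Psi+O(\delta^6).$$
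Hence $\|\hat\lambda-\lambda^{(k+1)}\|_1=O(\delta^3)\le\delta^2$, which closes the induction.

For $k=0$, the same inequality gives $u(\hat\lambda)=O(\delta)$. For $k\ge1$, it shows that $\hat\lambda$ minimizes $H-2tu$ on $P$ up to $O(\delta)$. If $\pi_k\le3/4$, then $t\in[0,1]$. Comparing with the multiple of $1/N$ nearest to $t$, lemma 1 gives
$$(u(\hat\lambda)-t)^2\le\frac1{4N^2}+O(\delta).$$
All claims follow for $C_1$ large enough. □

**Proof of proposition 1:** Let $J:=8C_1m$ and $\eta_j:=\eta q^{j-J}$, so that $\eta_0=\eta\delta^8$. Set $\bar T_0:=\frac52\delta^2$. For $1\le j\le J$, set
$$\bar\eta_j:=\eta_j+\eta_{j-1},\qquad\bar T_j:=\tfrac52\eta_j,\qquad\tau_j:=\bar\eta_jw(\bar\eta_j)-\eta_jw(2\eta_j)-\eta_{j-1}w(\bar T_{j-1}).$$
If $0\le Y\le\frac32\eta_j$ and $T\ge\frac74\eta_j$, then for $q_0$ large,
$$\bar\eta_jw(Y)-\eta_jw(T)-\eta_{j-1}\ge\tfrac\nu4\eta_j^2-C\eta_j^2/q\ge c\eta_j^2.\tag{5}$$
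In particular $\tau_j\ge c\eta_j^2$.

The space $\mathcal A$ is parametrized by $\lambda\in\mathcal M$ and $v\in\mathbb R^J$, with $v_{J+1}:=0$. Its coordinates are those of $Z(\lambda)$, with the first replaced by $T_0:=Z_1(\lambda)+\eta_0v_1$, followed by
$$X_j:=\tau_jv_j,\qquad Y_j:=\bar\eta_j(1-v_j),\qquad T_j:=\eta_j(2+v_j+v_{j+1})\qquad(1\le j\le J).$$
We take $z_*:=Y_J$. The codimension is at most $2m+3+2J$, and $p_1=m(q+1)+4+3J$. A point with $\lambda\in P$ and $v=0$ has $l^1$ norm at most $2\delta+8\eta\le\tau/2$.

Consider an $(s,\delta^{20})$-run with $|s-1|\le q^{-3}$. From now on $X_j,Y_j,T_j$ denote coordinates on $s\mathcal A+e_k$. By shifting each $v_j$ and using $\tau_j\ge c\eta_j^2$, we may assume that $e_k$ vanishes on the $X_j$ and that $\|e_k\|_1\le\delta^{10}$. Then $X_j$ vanishes at $v_j=0$, and $Y_j$ vanishes at some $\bar v_j$, depending on $k$, with $|\bar v_j-1|\le q^{-3}$.

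We claim that every iterate with $k\ge1$ has $0\le v_j\le\bar v_j$ for all $j$. The term $s\eta_0v_1$ can then be counted as an error, so the coordinates inherited from $Z$ form an $(s,\delta^7)$-run and lemma 2 applies to them.

We prove the claim by induction, denoting the previous iterate by primes. In the objective, replace $|T_j|$ by $T_j$ for $j\ge1$, and $|T_0|$ by $|T_0-s\eta_0v_1|+s\eta_0v_1$. The new objective is a sum of convex functions of $\lambda,v_1,\dots,v_J$ separately. Its slope in $v_j$ on $(0,\bar v_j)$ is $s\psi_j$, where
$$\psi_j:=\tau_jw(X_j')-\bar\eta_jw(Y_j')+\eta_jw(T_j')+\eta_{j-1}w(T_{j-1}').$$
The slope is positive for $v_j>\bar v_j$. For $v_j<0$ it is negative: it equals $-s\tau_j$ at the first step, and (5) applies afterwards.

Every minimizer of the new objective therefore has $0\le v_j\le\bar v_j$ and $T_j>0$ for $j\ge1$. It also has $T_0-s\eta_0v_1>0$, by lemma 2. The two convex objectives agree near these minimizers, so they have the same minimizers. This proves the claim.

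At the first step $\psi_j=\tau_j>0$. At later steps, the definition of $\tau_j$ and the monotonicity of $w$ give
$$\psi_j\le\eta_{j-1}\big(w(T'_{j-1})-w(\bar T_{j-1})\big)+C\eta_j^2q^{-3}.$$
If $v'=0$, the reverse inequality holds with $-C$ in place of $C$. Since $\eta_j^2q^{-3}=\eta_{j-1}^2/q$, for $q_0$ large we obtain two rules:

- if $v'=0$ and $T'_{j-1}\le\bar T_{j-1}-\eta_{j-1}/5$, then $v_j=0$;
- if $T'_{j-1}\ge\bar T_{j-1}+\eta_{j-1}/5$, then $v_j=\bar v_j$.

For $k\le N/12$, lemma 2 gives $\pi_k\le1/4$, so $T_0\le2.3\delta^2$. Also $T_j\le2.3\eta_j$ for $j\ge1$ when $v=0$. The first rule thus keeps $v=0$, and $Y_J\ge\eta/2$. This proves i).

If $z^{(k+1)}=z^{(k)}$, lemma 2 forces $\pi_k>3/4$, so $T_0\ge2.7\delta^2$. The second rule gives $v_1=\bar v_1$, hence $T'_1=T_1\ge2.7\eta_1$. Repeating this for $j=2,\dots,J$ gives $Y_J=0$, which proves ii). □

### 5.3 Proof of proposition 2

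**Construction.** Let $K\ge6$ be a large constant, chosen below, and take $C_3\ge K$. Set
$$\gamma:=K/Q\in[1/p,1],\qquad\theta:=p^{-4},\qquad R:=p^{(2\beta+3)/\beta}.$$
For $j<L$ let $(q_j,R_j):=(q_*,R/\gamma)$, and let $(q_L,R_L):=(Q,R)$. The unknowns are
$$x_{j,a}=(R_j+\theta^ja^2)\lambda_{j,a},\qquad1\le j\le L,\quad a\in\mathbb Z,\quad|a|\le q_j.$$
We call the $\lambda_{j,a}$ masses. Set $M_j:=\frac4{q_j}\sum_aa\lambda_{j,a}$ and $u_j:=\sum_{a\text{ odd}}\lambda_{j,a}$. We take $o:=M_1$, and $Ux=\zeta$ stands for
$$\sum_a\lambda_{j,a}=\mu_j\quad(1\le j\le L),\qquad M_j-u_{j-1}=\xi_j\quad(2\le j\le L).$$
The $\mu_j$ have mean $1$ and the $\xi_j$ have mean $0$. Put $\xi_1:=\xi$ and $u_0:=0$. Using only the indices $a\in\{0,2\}$ gives the required right inverse.

**The point $x^*$.** Except with probability $4L/p^2$, all $|\mu_j-1|$ and $|\xi_j|$ are at most $1/4$. Define successively
$$t_j:=\frac{q_j(u_{j-1}+\xi_j)}{4\mu_j},\qquad a_j:=\lfloor t_j\rfloor,\qquad\lambda^*_{j,a_j}:=\mu_j(a_j+1-t_j),\qquad\lambda^*_{j,a_j+1}:=\mu_j(t_j-a_j),$$
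with all other masses zero. Then $|t_j|<q_j$, $Ux^*=\zeta$ and $o(x^*)=\xi$. We call $a_j$ and $a_j+1$ the *active* indices of level $j$.

Given the $\mu$'s in $[3/4,5/4]$ and $\xi_1,\dots,\xi_{j-1}$, the variable $t_j$ is Gaussian with standard deviation at least $\sigma$. Its fractional part has density at most $1+1/(\sigma\sqrt{2\pi})\le2/\sigma$. So, outside a further event of probability at most $\sum_i16\gamma/(\sigma i^2)\le C/(\sigma Q)$, both active masses of level $L-i$ are at least $2\gamma/i^2$ for every $1\le i<L$.

**Proof of i).** The solutions of $Ux=\zeta$ supported on active indices form a line $\mathcal L$, parametrized by $u_L$. Let $E$ be the segment of $\mathcal L$ on which both masses of level $L$ are nonnegative. Along $\mathcal L$, increments satisfy $dM_j=\pm\frac4{q_j}du_j$, and $du_{j-1}=dM_j$ for $j\ge2$. Hence
$$|du_{L-i}|\le\frac{16}{Q}4^{-i}|du_L|\quad(1\le i<L),\qquad|do|\le\rho_*|du_L|.\tag{6}$$
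On $E$, $u_L$ varies by at most $3/2$, which proves i). Since $24\cdot4^{-i}\le6/i^2$, both active masses of level $L-i$ remain at least $\gamma/i^2$ on $E$.

**Proof of ii).** Set $\chi_{L+1}:=0$. For $j=L,\dots,1$, choose $\phi_j$ and $\chi_j$ so that
$$\ell_j(a):=\phi_j+4\chi_ja/q_j-\chi_{j+1}\mathbb 1_{a\text{ odd}}$$
equals $R_j+\theta^ja^2$ at both active indices. Then $4\chi_j/q_j=\theta^j(2a_j+1)\pm\chi_{j+1}$. By backward induction,
$$|\chi_j|\le q_j^2\theta^j/2\le p^{-2}\theta^{j-1}/2.$$
With $d:=a-a_j$, we have
$$R_j+\theta^ja^2-\ell_j(a)=\theta^jd(d-1)\pm\chi_{j+1}(\mathbb 1_{d\text{ odd}}-d).$$
Every integer $d$ satisfies $|\mathbb 1_{d\text{ odd}}-d|\le d(d-1)$. This difference therefore lies in $(0,1)$ at inactive indices, and $\ell_j(a)>0$ at all indices. For $Ux=\zeta$ it follows that
$$\|x\|_1\ge\sum_{j,a}\ell_j(a)\lambda_{j,a}=\|x^*\|_1+\chi_1(o(x)-\xi),$$
with strict inequality if $x\notin\mathcal L$. Since $|\chi_1|<p^{-2}$ and $o$ is injective on $\mathcal L$, ii) follows.

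**Proof of iii).** Write $\|x\|_{x'}=\sum c_{j,a}|\lambda_{j,a}|$ and $W:=w(R)$. The active coordinates of $x'$ at level $L-i$ are at least $R/i^2$. Those at level $L$ are at most $3R$, and the larger is at least $R/4$. By (2), with constants independent of $K$:

- inactive indices have $c_{j,a}\ge R$;
- active indices of level $L-i$, for $i\ge1$, have $c_{j,a}\le Ci^{2\beta}RW/\gamma$;
- both active indices of level $L$ have $c_{L,a}\ge cRW$, and one of them, say $a^\sharp$, has $c_{L,a^\sharp}\le CRW$.

We first move $x$ onto $\mathcal L$. Let $I$ be the sum of $|\lambda_{j,a}|$ over inactive indices. At level $L$, transfer all inactive masses to $a^\sharp$. Then, for $j=L-1,\dots,1$, transfer each inactive mass to the active index of the same parity, and exchange mass between the two active indices to restore $M_{j+1}-u_j=\xi_{j+1}$.

Transferring a mass $t$ changes $M_j$ by at most $8|t|$. An exchange changes $M_j$ by no more than the change in $M_{j+1}$. Thus each $M_j$, including $o$, changes by at most $8I$, and each active mass by at most $9I$. Since $W\le Cp^{-2\beta-3}$, the weighted norm decreases by at least
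$$RI\big(1-Cp^{2\beta+2}W\big)\ge RI/2.$$
This exceeds $8I$ when $I>0$.

If the resulting point is outside $E$, its masses at level $L$ are $-t$ and $\mu_L+t$ for some $t>0$. Move along $\mathcal L$ to the nearest end of $E$. By (6), the weighted norm decreases by at least
$$2cRWt-\sum_{i\ge1}\frac{Ci^{2\beta}RW}{\gamma}\cdot\frac{4^{-i}}{Q}\,t\ \ge\ \Big(2c-\frac{C}{K}\Big)RWt.$$
Choose $K$ so that this is at least $cRWt$. Meanwhile $o$ changes by at most $\rho_*t$, which is smaller for $C_3$ large. At least one of the two moves is nontrivial, and this proves iii). □

### 5.4 Proof of theorem 3

We use $n\log(p/n)\le h\le n\log(ep/n)$ and $h\le\min\{p,n\log p\}$. In particular $h/\log p\to\infty$ as $n\to\infty$, uniformly in $p\ge2n$. Below, $c_1$ is a small constant and $n$ is large.

It suffices to build a system with at most $n$ rows and $p/2$ columns. It can be completed by a separate identity block and zero columns, which do not affect the other coordinates of a run.

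Write the space of proposition 1 as $\mathcal A=\{Az=b\}$, with $r$ independent equations, and multiply by the inverse of an $r\times r$ submatrix of largest absolute determinant. Then $A$ contains an identity matrix and, by Cramer's rule, has entries in $[-1,1]$. Thus $\|Az\|_1\le r\|z\|_1$ and $\|b\|_1=\|Az^\circ\|_1\le r$. An error in the right-hand side translates $\mathcal A$ by a vector of the same $l^1$ norm.

**Case 1: $\log\kappa\ge\sqrt{h\log p}$.** Let $\Lambda:=\min\{h,\log\kappa\}\ge\Gamma/2$. Take
$$q:=q_0\lceil p/n\rceil,\qquad m:=\lfloor c_1\Lambda/\log q\rfloor.$$
Then $m\le c_1n$, so the system fits, and $c_1\Lambda/2\le\log N\le c_1\Lambda$.

Multiply $A$ and $b$ by $p^2N^{C_2}$. The resulting pair is $\kappa$-conditioned because $p^3N^{C_2}\le\kappa$. With probability at least $1-1/p$ we have $\|g\|_1\le p^2$, and every run from $0$ is then a $(1,N^{-C_2})$-run on $\mathcal A$. Proposition 1 gives the result. Taking $\kappa=e^h$ and $g=0$ gives the noiseless statement.

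**Case 2: $\log\kappa<\sqrt{h\log p}$.** Take $q:=\lfloor p^{1/3}\rfloor$ and $m:=\lfloor c_1\sqrt{h/\log p}\rfloor$, so that
$$c\Gamma\le\log N\le c_1\sqrt{h\log p}.$$
Use $r$ absorbers with parameters
$$q_*:=16\lceil p/n\rceil,\qquad L:=\lfloor n/(500r)\rfloor,\qquad Q:=\lfloor p/(20r)\rfloor.$$
Since $r\le C_2m$,
$$\log\frac1{\rho_*}\ge\frac{(L-1)h}{n}\ge\frac{h}{1000r}\ge\frac{\sqrt{h\log p}}{1000\,C_2c_1}.$$
For $c_1$ small, proposition 2 therefore applies and $2r\rho_*\le N^{-C_2}$.

The unknowns are the absorber vectors $x^1,\dots,x^r$, the vector $z$, and three scalars $x_0,x_1,x_2$. With $v:=x_0/\tau$, the equations are
$$Ux^i=\zeta^i,\qquad o(x^i)+(Az-vb)_i=\xi^i\qquad(1\le i\le r),$$
$$x_1+v=s,\qquad x_2-v=s'.$$
The pairs $(\zeta^i,\xi^i)$ are distributed as in proposition 2. The variables $s,s'$ are Gaussian with means $1,2$ and standard deviation $\sigma/p$. All are independent.

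There are $2rL+2\le n$ rows and at most $0.3p+C_2p^{5/6}+3\le p/2$ columns. Divide each row by its standard deviation, so that the noise is standard. All entries are at most $p^C$, and setting $z=0$, $v=0$ gives a right inverse of norm at most $p^C$. The system is thus $p^C$-conditioned, and hence $\kappa$-conditioned.

Assume that all absorbers satisfy the conclusions of proposition 2, with segments $E_i$ and points $x^{i*}$, and that $|s-1|$ and $|s'-2|$ are at most $1/(4p)\le q^{-3}$. This fails with probability at most
$$\frac Cp+\frac{Cr^2\sqrt{\log p}}{p}\le\frac{C}{\sqrt{\log p}}.$$

*First step.* By proposition 2 ii), the $l^1$ norm of a feasible point is at least
$$\sum_i\|x^{i*}\|_1+s+s'+(1-r/p^2)\|z\|_1+(\tau-r/p^2)|v|,$$
with strict inequality unless $x^i=x^{i*}$ for all $i$. So the unique basis pursuit solution has $z=0$, $v=0$ and $x^i=x^{i*}$.

*Later steps.* Suppose the current iterate has $v\in\{0,s\}$ and $x^i\in E_i$ for all $i$. Then $0\le x_1\le5/4$ and $x_2\ge7/4$. At the next step, consider the weighted cost of $(x_0,x_1,x_2)$ as a function of $v$. Its slope is at most $\tau-w(5/4)+w(7/4)=-\tau$ for $v<s$, and at least $\tau$ for $v>s$.

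Replacing $(v,z)$ by $(s,z+(s-v)z^\circ)$ preserves $Az-vb$ and saves at least $\tau|v-s|/2$. Hence every minimizer has $v=s$.

If a minimizer had $x^i\notin E_i$, we could replace $x^i$ by the point $\hat x$ of proposition 2 iii) and restore the coupled equation with an identity column of $A$. That correction costs at most $|o(\hat x)-o(x^i)|$, so the objective would strictly decrease. Hence $x^i\in E_i$ for all $i$, and the induction continues.

With the other coordinates fixed, $z$ minimizes its weighted norm subject to
$$Az=sb+\big(\xi^i-o(x^i)\big)_{i\le r}.$$
By proposition 2 i), the last vector has $l^1$ norm at most $2r\rho_*\le N^{-C_2}$. Since $z^{(1)}=0$, the sequence $(z^{(k+1)})_{k\ge0}$ is an $(s,N^{-C_2})$-run on $\mathcal A$.

The coordinate $x_1$ equals $s$ at the first iterate and $0$ afterwards. So $k_0\ge2$ and $\|x^{(1)}-l\|_\infty\ge s$. By proposition 1, $z_*$ vanishes at the limit and is at least $\eta/2$ for $2\le k\le N/12$. Since $\log N\ge c\Gamma$, the theorem follows. □
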